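\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}

\title{Second-Order Efficient Calibration of Computer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods for calibrating an imperfect computer model are semi-parametric efficient, including the $L_2$ calibration and the projected kernel calibration. First-order theory cannot rank these methods, and it does not say what the unknown discrepancy costs in a finite sample. We find the next term of the minimax mean squared error. The normalized error exceeds the efficiency bound by the minimax risk of predicting the true process, under a squared loss weighted by the sensitivity of the computer model. The constant in this relation is one. The underlying bounds hold for general compact classes of continuous functions, without smoothness, entropy or ellipsoid conditions, and they have a Bayesian version that expands the posterior variance. For Sobolev classes the new term has order $n^{-2m/(2m+d)}$. We give an estimator that attains this order, and prove that the $L_2$ and projected kernel calibrations, with their prescribed tuning, can miss it by a power of $n$.
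\end{abstract}

\noindent\textbf{Key words.} Computer experiments, uncertainty quantification, semi-parametric methods, second-order minimaxity

\section{Introduction}

A computer model of a physical system usually has inputs that the experimenter can neither set nor measure. Calibration is the estimation of these inputs from physical data. Since Kennedy and O'Hagan \cite{KO}, it has been standard to admit that no choice of the inputs reproduces the system, so that an unknown discrepancy function enters as a nuisance parameter.

Tuo and Wu \cite{TW15,TW16} made the problem well posed by defining the target $\theta^*$ as an $L_2$ projection, and proved that their $L_2$ calibration is semi-parametric efficient. Tuo \cite{Tuo} obtained the same efficiency for the projected kernel calibration, which has a Bayesian version related to the method of Plumlee \cite{Plumlee}. Further efficient methods are due to Xie and Xu \cite{XX} and Wang \cite{Wang}. All these estimators have the same limit law, and that law does not reflect how hard the discrepancy is to learn. Yet the motivation of \cite{Tuo} is that physical samples are small, and that the limit law is then a poor guide. Two questions remain. How far above the efficiency bound must the calibration error lie? And do the efficient methods come that close?

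In this work we answer both questions. Let $\zeta$ be the true process, $\sigma^2$ the noise variance, and $\gamma_\zeta$ the normalized sensitivity of the computer model, defined in (\ref{gamma}). Under the conditions of Corollary \ref{co_equiv},
\begin{equation}\label{headline}
\inf_{\hat\theta}\sup_{\zeta\in\F}\Big\{nE|\hat\theta-\theta^*|^2-\sigma^2\!\int|\gamma_\zeta|^2\Big\}
\ \sim\
\inf_{\hat\zeta}\sup_{\zeta\in\F}E\!\int|\gamma_\zeta|^2(\hat\zeta-\zeta)^2 .
\end{equation}
Thus calibration at second order is the same problem as prediction at first order. The proof never evaluates either side. It therefore applies to classes $\F$ whose minimax constants and least favorable priors are unknown.

The closest results lie outside computer experiments. Golubev and H\"ardle \cite{GH} found that Pinsker's constant governs the second-order risk in partial linear models. Dalalyan, Golubev and Tsybakov \cite{DGT} proved a related result for shift estimation. Both works concern Sobolev ellipsoids, where linear smoothers and Gaussian priors are asymptotically optimal. Mou, Wainwright and Bartlett \cite{MWB} showed that a weighted prediction error enters the finite-sample risk of linear functionals. Their bounds hold up to constant factors, and their lower bounds need richness conditions on the class. In calibration, the non-asymptotic theory of Dai and Chien \cite{DC} concerns prediction. We know of no earlier second-order result for $\theta^*$, and of no identity like (\ref{headline}) for general classes, even for linear functionals.

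Section \ref{sec_back} sets up the problem. Section \ref{sec_bayes} expands the posterior variance under general priors. Section \ref{sec_main} gives the estimator, the minimax theorem and a comparison with existing methods. Section \ref{sec_disc} is a discussion, and Section \ref{sec_proofs} contains the proofs.

\section{Background}\label{sec_back}

Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. Integrals over $\Omega$, and the norm $\|\cdot\|_2$, refer to the uniform probability measure. We observe
\[
y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n,
\]
where the $x_i$ are uniform on $\Omega$, the $e_i$ are $N(0,\sigma^2)$ with $\sigma>0$ known, and all are independent. The true process belongs to a set $\F$ that is compact in $C(\Omega)$. Put $M=\sup_\F\|\zeta\|_\infty$. We write $|\cdot|$ for the norms of $\R^q$ and $\ell_2$.

\subsection{Purpose of Calibration}

The computer model $y^s(x,\theta)$ is treated as a known function, with $\theta$ in a compact set $\Theta\subset\R^q$. Following \cite{TW15}, the target is
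\[
\theta^*=\theta^*(\zeta)=\operatorname*{argmin}_{\theta\in\Theta}\|\zeta-y^s(\cdot,\theta)\|_2^2 .
\]
Two conditions are assumed throughout.
\begin{itemize}
\item[(A1)] The map $\theta\mapsto y^s(\cdot,\theta)$ is infinitely differentiable from a neighborhood of $\Theta$ into $C(\Omega)$.
\item[(A2)] For each $\zeta\in\F$, the minimizer $\theta^*$ is unique and interior to $\Theta$, and the Hessian $V_\zeta$ of $\|\zeta-y^s(\cdot,\theta)\|_2^2$ at $\theta^*$ is positive definite.
\end{itemize}
The computer model may be nonlinear in $\theta$, and only continuity in $x$ is required.

\subsection{Review on Efficient Calibration}\label{sec_review}

Let $K$ be a kernel with native space $\mathcal N_K$. The $L_2$ calibration is $\theta^*(\hat\zeta)$, where $\hat\zeta$ minimizes $n^{-1}\sum_i(y_i-f(x_i))^2+\lambda_n\|f\|^2_{\mathcal N_K}$. The projected kernel calibration minimizes
\[
\frac1n\sum_{i=1}^n\big(y_i-y^s(x_i,\theta)-f(x_i)\big)^2+\lambda_n\|f\|^2_{\mathcal N_{K_\theta}}
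\]
over $(\theta,f)$. Here $K_\theta$ is obtained by projecting $K$, in each argument, onto the $L_2$-orthogonal complement of the functions $\partial y^s(\cdot,\theta)/\partial\theta_l$. For a native space of Sobolev order $m>d/2$, the tuning prescribed in \cite{Tuo} is $\lambda_n\asymp n^{-2m/(2m+d)}$. Define
\begin{equation}\label{gamma}
\gamma_\zeta(x)=2V_\zeta^{-1}\frac{\partial y^s}{\partial\theta}(x,\theta^*(\zeta)).
\end{equation}
An efficient estimator satisfies $\hat\theta-\theta^*=n^{-1}\sum_i\gamma_\zeta(x_i)e_i+o_p(n^{-1/2})$. The efficiency bound for $nE|\hat\theta-\theta^*|^2$ is therefore $\sigma^2\int|\gamma_\zeta|^2$.

\subsection{Goal of This Work}

We study the \emph{excess risk} and its minimax value,
\[
\Delta_n(\hat\theta,\zeta)=nE_\zeta|\hat\theta-\theta^*(\zeta)|^2-\sigma^2\!\int|\gamma_\zeta|^2,
\qquad
\Delta_n(\F)=\inf_{\hat\theta}\sup_{\zeta\in\F}\Delta_n(\hat\theta,\zeta).
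\]
The ratio $n\Delta_n/(\sigma^2\int|\gamma_\zeta|^2)$ is a deficiency in the sense of \cite{HL}. It measures the additional physical runs needed to reach the accuracy that the limit law promises with $n$ runs. We shall compare $\Delta_n(\F)$ with the weighted and unweighted prediction risks
\[
R_n(\F)=\inf_{\hat\zeta}\sup_{\zeta\in\F}E_\zeta\!\int|\gamma_\zeta|^2(\hat\zeta-\zeta)^2,
\qquad
R^0_n(\F)=\inf_{\hat\zeta}\sup_{\zeta\in\F}E_\zeta\|\hat\zeta-\zeta\|_2^2 .
\]
Each infimum is over all estimators based on $n$ observations.

\section{Posterior Variances and Their Properties}\label{sec_bayes}

\subsection{A Moment Representation}

The orthogonality condition behind the projected kernel,
\[
\int\frac{\partial y^s}{\partial\theta}(\cdot,\theta^*)\big(\zeta-y^s(\cdot,\theta^*)\big)=0,
\]
is linear in $\zeta$. As a result, $\theta^*$ is a smooth function of moments that can be estimated at the rate $n^{-1/2}$, however rough $\zeta$ is.

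To state this, multiply $y^s$ by a smooth cutoff in $\theta$ that equals one near $\Theta$. Expand the product in the real Fourier basis $\psi_1,\psi_2,\dots$ of a large cube, ordered by frequency. Near $\Theta$ we get $y^s(x,\theta)=\sum_jc_j(x)\psi_j(\theta)$, and $\|c_j\|_\infty$ decays faster than any power of $j$ by (A1). Put
\[
u_j=j^6c_j,\qquad u(x)=(u_j(x))_{j\ge1}\in\ell_2,\qquad \mu(\zeta)=\int u\,\zeta .
\]

\begin{lemma}\label{le_moment}
There is a bounded map $\Psi:\ell_2\to\R^q$, with bounded continuous derivatives up to order three, such that for all $\mu$ in a neighborhood of $\mu(\F)$, the point $\Psi(\mu)$ is the unique minimizer over $\Theta$ of
\[
Q(\theta,\mu)=\|y^s(\cdot,\theta)\|_2^2-2\sum_jj^{-6}\mu_j\psi_j(\theta).
\]
For $\zeta\in\F$ we have $\theta^*(\zeta)=\Psi(\mu(\zeta))$ and $\gamma_\zeta(x)=\Psi'(\mu(\zeta))u(x)$.
\end{lemma}

\subsection{Expansion of the Posterior Variance}

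For a prior $\Pi$ on $\F$, let $\Delta_n(\Pi)$, $r_n(\Pi)$ and $\rho_n(\Pi)$ be the Bayes risks corresponding to $\Delta_n(\F)$, $R_n(\F)$ and $R_n^0(\F)$. They are defined by replacing the supremum with an average over $\Pi$. In particular,
\[
\Delta_n(\Pi)=nE\operatorname{tr}\operatorname{Var}(\theta^*\mid\text{data})-\sigma^2E\!\int|\gamma_\zeta|^2 .
\]
A prior that already determines $\theta^*$ beats the efficiency bound. For a lower bound, the prior must leave some freedom in the directions of the computer outputs. Define
\[
\B=\Big\{\sum_jj\,\xi_ju_j:\ |\xi_j|\le1\text{ for all }j\Big\}.
\]
This compact set lies in the closed linear span of the computer outputs.

\begin{definition}
A prior on $\F$ is \emph{$\tau$-diffuse} if it is the law of $W+\tau\sum_jj\,\xi_ju_j$. Here the $\xi_j$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, and $W$ is any random element of $C(\Omega)$ independent of them.
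\end{definition}

For $0<\eta<1/2$, write $n_-=\lfloor(1-\eta)n\rfloor$ and $n_+=\lceil(1+\eta)n\rceil$.

\begin{theorem}\label{th_bayes}
Let $0<\eta<1/2$ and $\tau>0$. There is a constant $C'$, independent of $n\geq2$ and $\Pi$, for which the following hold.
\begin{itemize}
\item[(i)] For every prior $\Pi$ on $\F$,
\[
\Delta_n(\Pi)\le r_{n_-}(\Pi)+\eta\rho_{n_-}(\Pi)+C'/n .
\]
\item[(ii)] For every $\tau$-diffuse prior $\Pi$ on $\F$,
\[
\Delta_n(\Pi)\ge r_{n_+}(\Pi)-\eta\rho_n(\Pi)-C'/n .
\]
\end{itemize}
\end{theorem}

Thus, on average, $n$ times the posterior variance of $\theta^*$ is the efficiency bound plus the weighted posterior variance of the true process. An ellipsoid based on the limit law omits the second term. This quantifies the case for Bayesian calibration in small samples made in \cite{Tuo}. The process $W$ need not be Gaussian, and its coefficients may be dependent in any way.

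\section{Second-Order Efficient Calibration}\label{sec_main}

\subsection{Methodology}

For each $i$, let $\hat\zeta_i$ be a predictor with values in $[-M,M]$ that does not use $(x_i,y_i)$. Consider two unbiased estimators of $\mu(\zeta)$:
\[
\hat\mu=\frac1n\sum_{i=1}^n\Big\{\int u\,\hat\zeta_i+u(x_i)\big(y_i-\hat\zeta_i(x_i)\big)\Big\},
\qquad
\tilde\mu=\frac1n\sum_{i=1}^nu(x_i)y_i .
\]
The first has the augmented form familiar from \cite{RRZ}. For a small $\delta\in(0,1)$, define
\begin{equation}\label{est}
\hat\theta=\Psi(\hat\mu)\ \text{ if }|\hat\mu-\tilde\mu|\le2\delta,
\qquad \hat\theta=\Psi(\tilde\mu)\ \text{ otherwise}.
\end{equation}
The second case is only a safeguard. When $\hat\mu$ is near $\mu(\F)$, Lemma \ref{le_moment} shows that $\Psi(\hat\mu)$ minimizes
\[
\frac1n\sum_{i=1}^n\Big\{\|\hat\zeta_i-y^s(\cdot,\theta)\|_2^2-2y^s(x_i,\theta)\big(y_i-\hat\zeta_i(x_i)\big)\Big\}.
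\]
This is the criterion of the $L_2$ calibration, corrected by out-of-sample residuals.

\begin{theorem}\label{th_seq}
Suppose that $\hat\zeta_i$ uses only the first $i-1$ observations. Then for every $\zeta\in\F$,
\[
\Delta_n(\hat\theta,\zeta)\le\frac1n\sum_{i=1}^nE_\zeta\!\int\big(|\gamma_\zeta|^2+C\delta\big)(\hat\zeta_i-\zeta)^2+\frac{C'}n .
\]
The constants do not depend on $n$, $\zeta$ or the predictors, and $C$ does not depend on $\delta$.
\end{theorem}

A prediction risk of order $n^{-a}$, $0<a<1$, thus gives an excess risk of the same order, and an adaptive predictor gives an adaptive calibration. The early predictors see few data, which costs a constant factor. The proof of Theorem \ref{th_bayes}(i) removes this factor by using leave-one-out posterior means.

\subsection{Asymptotic Theory}

The main result of this work is the following.

\begin{theorem}\label{th_main}
Let $\F_0$ be a nonempty set with $\F_0+\tau\B\subset\F$ for some $\tau>0$. For every $0<\eta<1/2$ there is $C'$ such that, for all $n\ge2$,
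\begin{equation}\label{sandwich}
R_{n_+}(\F_0)-\eta R^0_n(\F)-\frac{C'}n\ \le\ \Delta_n(\F)\ \le\ R_{n_-}(\F)+\eta R^0_{n_-}(\F)+\frac{C'}n .
\end{equation}
If $\F$ is convex and contains a translate of $\tau\B$, then (\ref{sandwich}) holds with $\F_0=\F$. The upper bound holds for every $\F$, whether or not it contains such a translate.
\end{theorem}

Dividing by $R_n(\F)$, and letting first $n\to\infty$ and then $\eta\to0$, gives (\ref{headline}).

\begin{corollary}\label{co_equiv}
Let $\F$ be convex and contain a translate of $\tau\B$. Suppose that $R_n(\F)$ is regularly varying, $nR_n(\F)\to\infty$, and $R_n^0(\F)=O(R_n(\F))$. Then
\[
\Delta_n(\F)/R_n(\F)\to1 .
\]
\end{corollary}

The condition $R_n^0=O(R_n)$ is automatic if $|\gamma_\zeta|$ is bounded away from zero. The condition $nR_n\to\infty$ excludes parametric classes, for which the terms of order $1/n$ matter. For the order of magnitude alone, (\ref{sandwich}) needs no regular variation.

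\begin{corollary}\label{co_rate}
Let $\F$ be a closed ball of positive radius about $\zeta_0$, either in the Sobolev space $H^m(\Omega)$ with $m>d/2$ or in the H\"older space of any order $m>0$. Suppose that (A1) holds with this space in place of $C(\Omega)$, and that $\gamma_{\zeta_0}\not\equiv0$. Then $\Delta_n(\F)\asymp n^{-2m/(2m+d)}$. The estimator of Theorem \ref{th_seq} attains this order when its predictors are rate optimal.
\end{corollary}

Known prediction constants become calibration constants. For example, take $\Omega=[0,1]$, $y^s(x,\theta)=\theta$ and $\Theta=[-2,2]$, so that $\gamma_\zeta\equiv1$. For an integer $m\ge1$, let $\F$ be the periodic functions with $|\int\zeta|\le1$ and $\|\zeta^{(m)}\|_2\le L$. Pinsker's theorem \cite{Pinsker}, transferred to random design by \cite{BCLZ}, states that
\[
R_n(\F)\sim\big(L^2(2m+1)\big)^{\frac1{2m+1}}\Big(\frac{m\sigma^2}{\pi(m+1)n}\Big)^{\frac{2m}{2m+1}}.
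\]
By Corollary \ref{co_equiv}, the minimax mean squared error for $\theta^*$ is $n^{-1}\{\sigma^2+(1+o(1))R_n(\F)\}$.

\subsection{Comparison with Existing Methods}

The efficient methods of Section \ref{sec_review} can be improved at this order. Let $\Omega=[0,1]$, and let $\phi_1=1$, $\phi_2=\sqrt2\cos2\pi x,\dots$ be the trigonometric basis. For $m>1/2$, take
\[
K(x,x')=\sum_jj^{-2m}\phi_j(x)\phi_j(x'),\qquad y^s(\cdot,\theta)=\phi_1\cos\theta+\phi_2\sin\theta,\qquad\Theta=[0,\pi/2].
\]
The native space is the periodic Sobolev space of order $m$. Let $\F$ be its closed ball of radius $1/2$ about $\zeta_0=2y^s(\cdot,\pi/4)$.

\begin{theorem}\label{th_compare}
In this example $\Delta_n(\F)\asymp n^{-2m/(2m+1)}$. If $\hat\theta$ is the $L_2$ calibration or the projected kernel calibration with $\lambda_n\asymp n^{-2m/(2m+1)}$, then for some $c>0$ and all large $n$,
\[
\sup_{\zeta\in\F}\Delta_n(\hat\theta,\zeta)\ge c\,n^{-(2m-1)/(2m+1)} .
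\]
\end{theorem}

The unavoidable deficiency has order $n^{1/(2m+1)}$, and the deficiency of these two methods is at least of the order of its square. The cause is a bias of order $\lambda_n$ produced by the penalty. It is unrelated to the spurious stationary points studied in \cite{Wang}, since the $L_2$ loss here has only one stationary point in $\Theta$.

\section{Discussion}\label{sec_disc}

We have shown that the finite-sample cost of an unknown discrepancy is a prediction risk. Structural knowledge about the discrepancy leaves the limit law unchanged, but it lowers the excess risk by as much as it lowers $R_n$. The weight $|\gamma_\zeta|^2$ also indicates how a predictor should be tuned for calibration: accuracy matters where the computer model is sensitive to $\theta$. The general theorems use the computer model only through Lemma \ref{le_moment}. They hold equally for other functionals of the form $\Psi(\int u\zeta)$, including linear functionals with continuous weights.

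The results have several limits. We assumed a cheap code, a random design, and normal errors with known variance. The estimator of Theorem \ref{th_seq} is explicit, but the estimator attaining the constant one in (\ref{sandwich}) comes from a minimax theorem. Theorem \ref{th_compare} covers the prescribed tuning only. Finally, our expansions concern mean squared errors, and we have not proved corresponding expansions for coverage probabilities.

\section{Technical Proofs}\label{sec_proofs}

Constants $C$ depend only on $\Omega$, the computer model, $\F$ and $\sigma$. Constants $C'$ may also depend on $\eta$, $\tau$, $\delta$ and an auxiliary $\epsilon\in(0,1)$. Neither depends on $n$ or on the prior. By enlarging $C'$, we may assume that $n$ is large. We write $\mu=\mu(\zeta)$. An average $\tilde\mu$ of $t$ terms $u(x_i)y_i$ satisfies
\begin{equation}\label{moments}
E_\zeta|\tilde\mu-\mu|^4\le C/t^2,
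\end{equation}
because the terms are independent with mean $\mu$ and bounded fourth moments.

\subsection{Proof of Lemma \ref{le_moment}}

We have $Q(\theta,\mu(\zeta))=\|\zeta-y^s(\cdot,\theta)\|_2^2-\|\zeta\|_2^2$. Derivatives of $\psi_j$ of order at most four are $O(j^4)$, so $Q$ is four times continuously differentiable. As $\mu\to\mu(\zeta)$, the function $Q(\cdot,\mu)$ converges uniformly on $\Theta$, and its minimizers converge to $\theta^*(\zeta)$. By (A2) and the implicit function theorem, the minimizer is unique and is a $C^3$ function of $\mu$ near $\mu(\zeta)$. Its derivative at $\mu(\zeta)$ in a direction $h$ is $2V_\zeta^{-1}\sum_jj^{-6}h_j\nabla\psi_j(\theta^*)$. For $h=u(x)$ this equals $\gamma_\zeta(x)$.

Cover the compact set $\mu(\F)$ by finitely many open balls, such that the minimizer has three bounded derivatives on the concentric balls of triple radius. For each ball, let $\chi_l$ be a smooth function of the squared distance to its center, equal to one on the ball and zero outside its double. Multiplying the minimizer by $1-\prod_l(1-\chi_l)$ gives $\Psi$. \qed

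\subsection{Some Lemmas}

Given a prior, let $\D_t$ denote the first $t$ observations. Put $E_t=E(\cdot\mid\D_t)$ and $\bar\zeta_t=E_t\zeta$, so that $\rho_t=E\|\zeta-\bar\zeta_t\|_2^2$. Both $r_t$ and $\rho_t$ are nonincreasing, and $r_t\le C\rho_t$.

\begin{lemma}\label{le_weight}
For every prior on $\F$ and $t\ge1$, we have $r_t\le E\int|\gamma_\zeta|^2(\zeta-\bar\zeta_t)^2\le r_t+C/t$.
\end{lemma}

\begin{proof}
The first inequality holds by definition. Fix $x$, and put $f=\zeta(x)-\bar\zeta_t(x)$, $\gamma=\gamma_\zeta(x)$ and $\bar\gamma=E_t\gamma$. The best correction to $\bar\zeta_t(x)$ lowers the conditional weighted risk by $(E_t|\gamma|^2f)^2/E_t|\gamma|^2$, with $0/0=0$. Since $E_tf=0$,
\[
E_t|\gamma|^2f=E_t\langle\gamma-\bar\gamma,\gamma+\bar\gamma\rangle f .
\]
By the Cauchy--Schwarz inequality, the gain is at most $16M^2E_t|\gamma-\bar\gamma|^2$. Finally, $E|\gamma-\bar\gamma|^2\le E|\gamma-\Psi'(\tilde\mu)u(x)|^2\le C/t$ by (\ref{moments}).
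\end{proof}

The next lemma is the main tool. It shows that the effects of two observations on a posterior mean are nearly uncorrelated. Removing two observations is the cavity method of spin glass theory \cite{Talagrand}. Averaging over the sample size is in the spirit of the pinning lemma \cite{Montanari}.

Let $(x',y')$ and $(x'',y'')$ be two further observations. Let $\bar\zeta_t'$ be the posterior mean given $\D_t$ and the first, and $\bar\zeta_t''$ the posterior mean given $\D_t$ and the second. For a function $h$ with values in $\R^q$ or $\ell_2$ and $|h|\le C$, define
\[
a_x(f)=h(x)f(x)-\int hf .
\]
Note that $\int a_x(f)\,dx=0$ and $\int|a_x(f)|^2dx\le\int|h|^2f^2$.

\begin{lemma}\label{le_cavity}
Let $t_0\ge n/4$. For every prior on $\F$, the following hold.
\begin{itemize}
\item[(i)] There are numbers $\omega_t\ge0$ with $\sum_{t=t_0}^{t_0+n}\omega_t\le\epsilon\rho_{t_0}+C'/n$ such that, for all $t\ge t_0$ and all $h$ determined by $(\zeta,\D_{t_0})$,
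\[
\big|E\langle a_{x'}(\bar\zeta''_t-\bar\zeta_t),\,a_{x''}(\bar\zeta'_t-\bar\zeta_t)\rangle\big|\le C\omega_t .
\]
\item[(ii)] If $h$ is determined by $\D_{t_0}$ and $H_t=a_{x'}(\bar\zeta'_t-\bar\zeta_t)$, then
\[
\sup_{t\ge t_0}E|H_t|^2+\sum_{t=t_0}^{t_0+n}E|H_{t+1}-H_t|^2\le\epsilon\rho_{t_0}+C'/n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to prove the bounds with $C\epsilon$ in place of $\epsilon$. Put $f=\zeta-\bar\zeta_{t_0}$, $z_t^2=E_t\|f\|_\infty^2$ for $t\ge t_0$, and $z_\infty=\|f\|_\infty$.

By equicontinuity, $\Omega$ has a finite partition into sets of positive measure on which each member of $\F$ oscillates by at most $\sqrt\epsilon/4$. Average the responses of $\D_{t_0}$ within these sets and truncate to $[-M,M]$. The resulting estimator $\hat\zeta$ has $\|\hat\zeta-\zeta\|_\infty\le\sqrt\epsilon/2$ except with exponentially small probability, uniformly on $\F$. Moreover $\|f\|_\infty\le\|\zeta-\hat\zeta\|_\infty+E_{t_0}\|\zeta-\hat\zeta\|_\infty$. Jensen's inequality now gives $E(z_t^2-\epsilon)_+\le C'n^{-2}$ for $t_0\le t\le\infty$. Hence, for every random variable $Y$ with $0\le Y\le b$,
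\begin{equation}\label{small}
Ez_t^2Y\le\epsilon EY+bC'n^{-2}.
\end{equation}

Let $p_v$ be the $N(v,\sigma^2)$ density. Let $\Lambda$ denote a function of the form $Ce^{C|y|}$, which may change from line to line. For $|v|,|v'|\le M$,
\begin{equation}\label{density}
\Lambda^{-1}p_0\le p_v\le\Lambda p_0,\qquad|p_v-p_{v'}|\le\Lambda p_0|v-v'| .
\end{equation}

(i) Let $d_{x,y}$ be the change in $\bar\zeta_t$ caused by adding the observation $(x,y)$. Put $\bar d_x=\int d_{x,y}\,p_{\zeta(x)}(y)\,dy$ and $\omega_t=E\int\|\bar d_x\|_2^2\,dx$. Given $(\zeta,\D_t,x',x'')$, the responses $y'$ and $y''$ are independent. The expectation in (i) therefore equals $E\langle a_{x'}(\bar d_{x''}),a_{x''}(\bar d_{x'})\rangle$, whose absolute value is at most $C\omega_t$.

Let $\bar p=E_tp_{\zeta(x)}$ be the predictive density at $x$. The martingale property gives $\int d_{x,y}\,\bar p(y)\,dy=0$. Thus
\[
\|\bar d_x\|_2^2\le\int\|d_{x,y}\|_2^2\,\bar p(y)\,dy\ \int\frac{(p_{\zeta(x)}-\bar p)^2}{\bar p}\,dy .
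\]
The first factor is determined by $\D_t$ and $x$. By (\ref{density}), the second has $E_t$-expectation at most $C\operatorname{Var}(\zeta(x)\mid\D_t)\le Cz_t^2$. It follows that
\[
\omega_t\le CE\,z_t^2\|\bar\zeta_{t+1}-\bar\zeta_t\|_2^2 .
\]
Apply (\ref{small}) and sum, using $E\|\bar\zeta_{t+1}-\bar\zeta_t\|_2^2=\rho_t-\rho_{t+1}$.

(ii) First fix a nonrandom point $(x,y)$. Put $U=a_x(f)$ and $w=p_{\zeta(x)}(y)/p_{\bar\zeta_{t_0}(x)}(y)$. Then $|U|\le Cz_\infty$, $\Lambda^{-1}\le w\le\Lambda$ and $|w-1|\le\Lambda|f(x)|$. For $t\ge t_0$, consider the martingales
\[
\alpha_t=E_tU,\qquad\beta_t=E_t(w-1),\qquad\kappa_t=E_t\{U(w-1)\}.
\]
Each is bounded in norm by $\Lambda z_t$. By Bayes' formula, the value of $H_t$ at $(x',y')=(x,y)$ is
\[
H_t(x,y)=\frac{E_t(Uw)}{E_tw}-E_tU=\frac{\kappa_t-\alpha_t\beta_t}{1+\beta_t}.
\]
Write $\partial$ for the increment from $t$ to $t+1$. Since $1+\beta_t\ge\Lambda^{-1}$,
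\begin{align*}
|H_t(x,y)|^2&\le\Lambda\big(|\kappa_t|^2+z_t^2|\alpha_t|^2\big),\\
|\partial H_t(x,y)|^2&\le\Lambda\big\{|\partial\kappa_t|^2+(z_t^2+z_{t+1}^2)(|\partial\alpha_t|^2+|\partial\beta_t|^2)\big\}.
\end{align*}
The expected squared increments of the three martingales sum to at most $E|U|^2$, $\Lambda Ef(x)^2$ and $\Lambda Ez_\infty^2f(x)^2$, respectively. The same bounds hold for their second moments. By (\ref{small}),
\[
\sup_{t\ge t_0}E|H_t(x,y)|^2+\sum_{t=t_0}^{t_0+n}E|\partial H_t(x,y)|^2
\le\Lambda\big\{\epsilon E(|U|^2+f(x)^2)+C'/n\big\}.
\]
Given $x'$, $\zeta$ and all the other observations, the density of $y'$ is at most $\Lambda p_0$. Integrating the last display against $\Lambda p_0(y)\,dy\,dx$ proves (ii).
\end{proof}

The next lemma removes the nonlinearity from the upper bound. For the predictors in (\ref{est}), put
\[
A_i=u(x_i)(\zeta-\hat\zeta_i)(x_i)-\int u\,(\zeta-\hat\zeta_i),\qquad A=\frac1n\sum_{i=1}^nA_i .
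\]

\begin{lemma}\label{le_plug}
If each $\hat\zeta_i$ omits the $i$th observation, then for every $\zeta\in\F$,
\[
\Delta_n(\hat\theta,\zeta)\le nE_\zeta|\Psi'(\mu)A|^2+C\delta\,nE_\zeta|A|^2+C'/n .
\]
\end{lemma}

\begin{proof}
We have $\hat\mu-\mu=L+A$ with $L=n^{-1}\sum_iu(x_i)e_i$. Put $\ell=|L|+|\tilde\mu-\mu|$, so that $E\ell^4\le Cn^{-2}$. Let $X=\Psi(\mu+L)-\Psi(\mu)$ and $Y=\Psi'(\mu)A$. We claim that
\begin{equation}\label{pointwise}
|\hat\theta-\theta^*|^2\le|X+Y|^2+C\delta|A|^2+C'\ell^4 .
\end{equation}
If $\ell>\delta$, this holds because $\Psi$ is bounded. If $\ell\le\delta$ and the safeguard is used, then $|A|>\delta$, and so $|\hat\theta-\theta^*|^2\le C\ell^2\le C\ell^2|A|/\delta$. In the remaining case $|A|\le3\delta$ and $|\hat\theta-\theta^*-X-Y|\le C|A|(\ell+|A|)$, so that
\[
|\hat\theta-\theta^*|^2\le|X+Y|^2+C|A|(\ell+|A|)^2 .
\]
In the last two cases, (\ref{pointwise}) follows from $\ell^2|A|/\delta\le\delta|A|^2+\ell^4/\delta^3$.

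Since $L$ is symmetric, $E\langle\Psi'(\mu)L,\Psi''(\mu)(L,L)\rangle=0$. Taylor's formula therefore gives $nE|X|^2\le\sigma^2\int|\gamma_\zeta|^2+C/n$. Next, $E\langle\gamma_\zeta(x_j)e_j,\Psi'(\mu)A_i\rangle=0$ for all $i$ and $j$: integrate first over $x_i$ if $j\ne i$, and over $e_i$ if $j=i$. Hence
\[
|E\langle X,Y\rangle|\le CE|L|^2|A|\le\delta E|A|^2+C'n^{-2}.
\]
Taking expectations in (\ref{pointwise}) completes the proof.
\end{proof}

The last lemma is the van Trees inequality, in the weighted form of \cite{GL}, with its remainder retained.

\begin{lemma}\label{le_trees}
For a $\tau$-diffuse prior $\Pi$, there is a random vector $J$ with $E|J|^2\le C'$ such that every bounded estimator satisfies
\[
\int\Delta_n(\hat\theta,\zeta)\,d\Pi=\frac1nE\Big|n(\hat\theta-\theta^*)-\sum_{i=1}^n\gamma_\zeta(x_i)e_i-\sigma^2J\Big|^2-\frac{\sigma^4}nE|J|^2 .
\]
\end{lemma}

\begin{proof}
Let $v_j=(\tau j)^{-1}\partial\Psi/\partial\mu_j$, evaluated at $\mu(\zeta)$. Then $\sum_jv_j\,\partial\zeta/\partial\xi_j=\gamma_\zeta$. Let $s_j=-\pi\tan(\pi\xi_j/2)$ be the score of $\xi_j$, for which $Es_j^2=\pi^2$. Define
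\[
J=\sum_j\Big(v_js_j+\frac{\partial v_j}{\partial\xi_j}\Big).
\]
We have $\sum_j|v_js_j|\le C\tau^{-1}(\sum_js_j^2/j^2)^{1/2}$ and $|\partial v_j/\partial\xi_j|\le C\|u_j\|_\infty$. So the series converges in $L_2$, and $E|J|^2\le C'$.

The density of $\xi_j$ vanishes at $\pm1$. Integration by parts in $\xi_j$, with $W$, the other coefficients and the data fixed, gives
\[
E\Big\langle\hat\theta-\theta^*,\ v_js_j+\frac{\partial v_j}{\partial\xi_j}+\frac{v_j}{\sigma^2}\sum_ie_i\frac{\partial\zeta}{\partial\xi_j}(x_i)\Big\rangle
=E\Big\langle v_j,\int\gamma_\zeta\frac{\partial\zeta}{\partial\xi_j}\Big\rangle .
\]
Sum over $j$. With $T=J+\sigma^{-2}\sum_i\gamma_\zeta(x_i)e_i$, we obtain $E\langle\hat\theta-\theta^*,T\rangle=E\int|\gamma_\zeta|^2$. Since $J$ depends only on $(W,\xi)$, we also have $E|T|^2=E|J|^2+n\sigma^{-2}E\int|\gamma_\zeta|^2$. Expanding $E|n(\hat\theta-\theta^*)-\sigma^2T|^2$ gives the identity.
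\end{proof}

\subsection{Proof of Theorem \ref{th_bayes}}

\emph{Part (i).} Apply Lemma \ref{le_cavity}(i) with $t_0=n_-$. The interval $[n_-,n-2]$ contains at least $\eta n/2$ integers. For one of them,
\begin{equation}\label{goodt}
n\omega_t\le2\epsilon\rho_{n_-}/\eta+C'/n .
\end{equation}
Let $\hat\zeta_i$ be the posterior mean given the observations with indices in $\{1,\dots,t+2\}\setminus\{i\}$. Take $h=u$ or $h=\gamma_\zeta$, and put $a_i=a_{x_i}$. Then $a_i(\zeta-\hat\zeta_i)$ equals $A_i$ or $\Psi'(\mu)A_i$, respectively.

If $i>t+2$, no predictor uses $x_i$, and the $i$th term is orthogonal to all the others. By exchangeability, it remains to consider the pair $1,2$. Let $\D_t$ now consist of observations $3,\dots,t+2$, and regard observations 1 and 2 as the two further observations. Then $\hat\zeta_1=\bar\zeta_t''$ and $\hat\zeta_2=\bar\zeta'_t$. Integration over $x_2$ and over $x_1$, respectively, shows that
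\[
E\langle a_1(\zeta-\bar\zeta_t),a_2(\zeta-\bar\zeta'_t)\rangle=0,\qquad
E\langle a_1(\bar\zeta''_t-\bar\zeta_t),a_2(\zeta-\bar\zeta_t)\rangle=0 .
\]
Consequently,
\[
\big|E\langle a_1(\zeta-\hat\zeta_1),a_2(\zeta-\hat\zeta_2)\rangle\big|
=\big|E\langle a_1(\bar\zeta''_t-\bar\zeta_t),a_2(\bar\zeta'_t-\bar\zeta_t)\rangle\big|\le C\omega_t .
\]
Each predictor uses at least $n_-$ observations. Bounding the diagonal terms by Lemma \ref{le_weight}, we find
\[
nE|\Psi'(\mu)A|^2\le r_{n_-}+C/n+Cn\omega_t,\qquad nE|A|^2\le C\rho_{n_-}+Cn\omega_t .
\]
Average Lemma \ref{le_plug} over the prior, use (\ref{goodt}), and choose $\delta$ and $\epsilon$ small in terms of $\eta$. This proves (i).

\medskip
\emph{Part (ii).} Let $\hat\theta$ be the posterior mean of $\theta^*$. By Lemma \ref{le_trees}, it suffices to bound $n^{-1}E|G|^2$ from below, where
\[
G=n(\hat\theta-\theta^*)-\sum_{i=1}^n\gamma_\zeta(x_i)e_i-\sigma^2J .
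\]
The first-order term has already been removed exactly. We are therefore free to condition on additional observations.

\emph{Step 1: linearization.} Extend the sample beyond $n$. Let $k=\lfloor\eta n/2\rfloor$, let $\tilde\mu$ be the average of $u(x_i)y_i$ over $n<i\le n+k$, and take $h=\Psi'(\tilde\mu)u$. Taylor's formula gives
\[
\theta^*=\Psi(\tilde\mu)-\Psi'(\tilde\mu)\tilde\mu+\int h\zeta+O(|\tilde\mu-\mu|^2).
\]
By (\ref{moments}), both $n^2E|\tilde\mu-\mu|^4$ and $E|\sum_{i\le n}(h-\gamma_\zeta)(x_i)e_i|^2$ are at most $C'$. Substitute $e_i=y_i-\zeta(x_i)$ in $\sum_{i\le n}h(x_i)e_i$. We obtain
\[
G=S-\hat S+G_0,\qquad S=\sum_{i=1}^na_i(\zeta),\qquad E|G_0|^2\le C',
\]
where $a_i=a_{x_i}$ and $\hat S$ is a function of the first $n+k$ observations.

Put $t_0=n+k-2\ge n$, and let $t_0\le t<t_0+k$. As in part (i), let $\D_t$ consist of observations $3,\dots,t+2$, with observations 1 and 2 as the two further observations. Then $h$ is determined by $\D_{t_0}$. Let $\zeta^+$ be the posterior mean given all $t+2$ observations. The conditional mean is the best predictor of $S$, and the first $n$ observations are exchangeable. Hence
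\begin{equation}\label{split}
\frac1nE|G|^2\ge(1-\epsilon)\Big\{E|a_1(\zeta-\zeta^+)|^2+(n-1)\Gamma_t\Big\}-\frac{C'}n,
\end{equation}
where $\Gamma_t=E\langle a_1(\zeta-\zeta^+),a_2(\zeta-\zeta^+)\rangle$.

\emph{Step 2: the diagonal term.} Together, $\D_t$ and observation 2 play the role of $\D_{t+1}$. By orthogonality,
\[
E|a_1(\zeta-\zeta^+)|^2=E\!\int|h|^2(\zeta-\bar\zeta_{t+1})^2-E\Big|\int h(\zeta-\bar\zeta_{t+1})\Big|^2-E|H_{t+1}|^2 .
\]
The second term is the Bayes risk for estimating $\int h\zeta=\Psi'(\tilde\mu)\mu$. It is at most $E|\Psi'(\tilde\mu)(\mu-\tilde\mu)|^2\le C'/n$. In the first term, we use
\[
\big||h|^2-|\gamma_\zeta|^2\big|(\zeta-\bar\zeta_{t+1})^2\le C|\tilde\mu-\mu|\,|\zeta-\bar\zeta_{t+1}|
\le\epsilon(\zeta-\bar\zeta_{t+1})^2+C'|\tilde\mu-\mu|^2 .
\]
Since $t+1\le n_+$, Lemma \ref{le_cavity}(ii) now gives
\begin{equation}\label{diag}
E|a_1(\zeta-\zeta^+)|^2\ge r_{n_+}-2\epsilon\rho_n-C'/n .
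\end{equation}

\emph{Step 3: the off-diagonal term.} Put $U_1=a_1(\zeta-\bar\zeta'_t)$ and $U_2=a_2(\zeta-\bar\zeta''_t)$. Given $(\zeta,\D_t)$, these are the same function of observation 1 and of observation 2. They are thus conditionally independent and identically distributed, and $E\langle U_1,U_2\rangle\ge0$. Conditioning instead on all $t+2$ observations gives
\[
E\langle U_1,U_2\rangle=\Gamma_t+P_t,\qquad P_t=E\langle a_1(\zeta^+-\bar\zeta'_t),a_2(\zeta^+-\bar\zeta''_t)\rangle .
\]
Therefore $\Gamma_t\ge-P_t$. Write
\[
a_1(\zeta^+-\bar\zeta'_t)=a_1(\bar\zeta''_t-\bar\zeta_t)+I_1,\qquad
a_2(\zeta^+-\bar\zeta''_t)=a_2(\bar\zeta'_t-\bar\zeta_t)+I_2 .
\]
Here $I_1=a_1(\zeta^+-\bar\zeta''_t)-a_1(\bar\zeta'_t-\bar\zeta_t)$ has the law of $H_{t+1}-H_t$. By symmetry, so does $I_2$. Each leading term has second moment at most $C(\rho_t-\rho_{t+1})$. By Lemma \ref{le_cavity}(i),
\[
|P_t|\le C\omega_t+C\sqrt\epsilon\,(\rho_t-\rho_{t+1})+C\epsilon^{-1/2}E|H_{t+1}-H_t|^2 .
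\]
Sum over $t_0\le t<t_0+k$ and use both parts of Lemma \ref{le_cavity}. The total is at most $C\sqrt\epsilon\rho_n+C'/n$. For some $t$ in this range, it follows that
\begin{equation}\label{off}
(n-1)\Gamma_t\ge-C\sqrt\epsilon\rho_n/\eta-C'/n .
\end{equation}
Insert (\ref{diag}) and (\ref{off}) in (\ref{split}), recall that $r_{n_+}\le C\rho_n$, and choose $\epsilon$ small in terms of $\eta$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{th_seq}}

For fixed $\zeta$, the $A_i$ are martingale differences. They satisfy $E|\Psi'(\mu)A_i|^2\le E\int|\gamma_\zeta|^2(\hat\zeta_i-\zeta)^2$ and $E|A_i|^2\le CE\|\hat\zeta_i-\zeta\|_2^2$. Apply Lemma \ref{le_plug}. \qed

\subsection{Proof of Theorem \ref{th_main}}

We use the following minimax theorem \cite{Fan}. Suppose that $\mathcal X$ is compact and convex, $\mathcal Y$ is convex, and a real function on $\mathcal X\times\mathcal Y$ is convex and lower semicontinuous on $\mathcal X$ and affine on $\mathcal Y$. Then its minimum over $\mathcal X$ and supremum over $\mathcal Y$ commute.

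Estimators of $\theta^*$ may be restricted to a closed ball containing $\Theta$, and predictors to $[-M,M]$. They then form convex, weakly compact subsets of $L_2$ spaces under the law of the data for $\zeta=0$. Their risks are convex, and strongly lower semicontinuous by Fatou's lemma. Hence they are weakly lower semicontinuous. Taking $\mathcal Y$ to be the finitely supported priors, we see that each minimax risk is the supremum of the corresponding Bayes risks. The upper bound in (\ref{sandwich}) now follows from Theorem \ref{th_bayes}(i).

For the lower bound, let $W$ have a finitely supported law $\Pi_0$ on $\F_0$, and put $Z=\tau'\sum_jj\,\xi_ju_j$. If $\F_0+\tau\B\subset\F$, take $s=0$, $0<\tau'\le\tau$ and $\zeta=W+Z$. If $\F_0=\F$ is convex and contains $\zeta_0+\tau\B$, take $0<s<1$, $\tau'=s\tau$ and $\zeta=(1-s)W+s\zeta_0+Z$. In both cases the law $\Pi$ of $\zeta$ is a $\tau'$-diffuse prior on $\F$, and
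\[
\big||\gamma_\zeta|^2-|\gamma_W|^2\big|\le C(s+\tau').
\]

Revealing $Z$ cannot increase a Bayes risk. Let $\zeta^\circ=E(\zeta\mid\D_t,Z)$. Lemma \ref{le_weight}, applied conditionally on $Z$, gives
\[
r_t(\Pi)\ge E\!\int|\gamma_W|^2(\zeta-\zeta^\circ)^2-C(s+\tau')R_t^0(\F)-C/t .
\]
Given $Z$, the data amount to $t$ observations of $W$ with noise level $\sigma/(1-s)$. Such data can be simulated from observations with noise level $\sigma$. The first term on the right is therefore at least $(1-s)^2r_t(\Pi_0)$. Since $r_t(\Pi_0)\le CR_t^0(\F)$,
\[
r_t(\Pi)\ge r_t(\Pi_0)-C(s+\tau')R^0_t(\F)-C/t .
\]
Choose $s$ and $\tau'$ so that $C(s+\tau')\le\eta/2$. Apply Theorem \ref{th_bayes}(ii) with $\eta/2$ and $\tau'$, use $\Delta_n(\F)\ge\Delta_n(\Pi)$ and monotonicity in the sample size, and take the supremum over $\Pi_0$. \qed

\subsection{Proof of Corollary \ref{co_rate}}

The coefficients $c_j$ now decay rapidly in the norm that defines $\F$. Thus $\zeta_0+\tau\B\subset\F$ for small $\tau$. The minimax squared $L_2$ risk over such balls has order $n^{-2m/(2m+d)}$ \cite{Stone,YB}. By continuity, $|\gamma_\zeta|$ is bounded away from zero on some cube, uniformly over a small ball about $\zeta_0$. The same classical lower bound, applied on this cube, gives $R_n(\F)\asymp R_n^0(\F)\asymp n^{-2m/(2m+d)}$. The claims follow from (\ref{sandwich}) with a small fixed $\eta$, and from Theorem \ref{th_seq}. \qed

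\subsection{Proof of Theorem \ref{th_compare}}

Let $\phi=(\phi_1,\phi_2)^T$ and $b=\int\phi\,\zeta$. On $\F$ we have $|b|\ge3/2$, $\theta^*=\arg b\in(0,\pi/2)$, $V_\zeta=2|b|$ and $\gamma_\zeta=\phi^T\nabla\arg(b)$. Thus (A1) and (A2) hold. The order of $\Delta_n(\F)$ follows as in Corollary \ref{co_rate}.

Take the $\tau$-diffuse prior with $W=\zeta_0$ and $\tau$ small. Every function in its support has the form $\zeta=b^T\phi$. Fix one of them, and write $\lambda=\lambda_n$.

Let $K_\perp=\sum_{j\ge3}j^{-2m}\phi_j\otimes\phi_j$. The projected kernel is
\[
K_\theta=(\cos^2\theta+4^{-m}\sin^2\theta)\,y^s(\cdot,\theta)\otimes y^s(\cdot,\theta)+K_\perp .
\]
Both methods therefore fit a function $v^T\phi+f$, where $v=r(\cos\theta,\sin\theta)^T$ and $f\in\mathcal N_{K_\perp}$. The penalty is $\lambda\{p(v)+\|f\|^2_{\mathcal N_{K_\perp}}\}$, with
\[
p=r^2(\cos^2\theta+4^m\sin^2\theta)\qquad\text{or}\qquad p=\frac{(r-1)^2}{\cos^2\theta+4^{-m}\sin^2\theta}
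\]
for the $L_2$ calibration or the projected kernel calibration, respectively. In both cases $p$ is smooth near $b$, and $\partial p/\partial\theta\ne0$ at $b$.

Let $\Phi$ be the $n\times2$ matrix with rows $\phi(x_i)^T$. Minimizing over $f$ leaves the criterion
\begin{equation}\label{profile}
n^{-1}(y-\Phi v)^T\mathbf G(y-\Phi v)+\lambda p(v),\qquad\mathbf G=\big(I+(n\lambda)^{-1}(K_\perp(x_i,x_l))_{il}\big)^{-1}.
\end{equation}
To control $\mathbf G$, let $\mathbf X$ have entries $\phi_j(x_i)(1+\lambda j^{2m})^{-1/2}$ for $j\ge3$. Put
\[
\Xi=n^{-1}(\mathbf X^T\mathbf X-E\mathbf X^T\mathbf X),\qquad\nu=\sum_j(1+\lambda j^{2m})^{-1}\asymp n^{1/(2m+1)}\asymp n\lambda .
\]
Expanding $f$ in these rescaled basis functions shows that $I-\mathbf G=n^{-1}\mathbf X(I+\Xi)^{-1}\mathbf X^T$. The basis is orthonormal and uniformly bounded. Hence, in Hilbert--Schmidt norm, $E\|\Xi\|^2\le C\nu^2/n\to0$ and $E\|\mathbf X^T\Phi\|^2\le Cn\nu$. It follows that $\Phi^T(I-\mathbf G)\Phi=O_p(\nu)$. Since $(I-\mathbf G)^2\preceq I-\mathbf G$, conditioning on the design also gives $\Phi^T(I-\mathbf G)e=O_p(\sqrt\nu)$. Thus
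\[
n^{-1}\Phi^T\mathbf G\Phi=I+O_p(n^{-1/2}),\qquad n^{-1}\Phi^T\mathbf Ge=n^{-1}\Phi^Te+o_p(\lambda).
\]

Comparison with $v=b$ shows that the minimizer $\hat v$ of (\ref{profile}) tends to $b$ in probability. Since $n^{-1}=o(\lambda)$, its first-order condition gives
\[
\hat v-b=n^{-1}\Phi^Te-\tfrac12\lambda\nabla p(b)+o_p(\lambda).
\]
With probability tending to one, $\hat\theta=\arg\hat v$ for both methods. As $|\hat v-b|^2=O_p(n^{-1})$, we obtain
\[
\frac1\lambda\Big(\hat\theta-\theta^*-\frac1n\sum_{i=1}^n\gamma_\zeta(x_i)e_i\Big)\ \xrightarrow{\ p\ }\ -\frac1{2|b|^2}\frac{\partial p}{\partial\theta}(b)\ne0 .
\]
This holds for every $\zeta$ in the support of the prior. By Fatou's lemma and Lemma \ref{le_trees}, the average excess risk is at least $cn\lambda^2-C'/n$ for large $n$. Since $n\lambda^2\asymp n^{-(2m-1)/(2m+1)}$, the theorem follows. \qed

\end{document}
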